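\documentclass{article}
\usepackage{amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\Mar}{\mathrm{Mar}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\noindent}
\begin{document}
\title{\bf Least Correlation of the Long Cycles of a Neuronal Recurrence Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ndoundam built equations $x(n)={\bf 1}[\sum_{j=1}^{k}a_jx(n-j)-\theta]$ with long cycles and long transients to a fixed point, and suggested using them to generate pseudo-random numbers. We determine, up to a constant factor, how small the correlations of a fixed order can be in terms of the number $\tau$ of nonzero coefficients. Every cycle longer than $k$ has a bias or an out-of-phase autocorrelation of size at least $1/(2\tau+1)$. Conversely, for large $\tau$ and for $k$ large in terms of $\tau$, we construct a cycle of length at least $2^{c(\tau)k}$ whose correlations of every order $\ell$ are $O(\ell/\tau)$ at all lags. A perturbation turns this cycle into a transient that ends at the null fixed point. With no restriction on $\tau$, for fixed $0<\varepsilon\le1$ and large $k$, we obtain length at least $2^{k^{1-\varepsilon}}$ and correlations at most $8\ell k^{-\varepsilon/8}$. These guarantees are statistical; no cryptographic security is claimed.
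\end{abstract}

\section{Introduction}

In the model of Caianiello and De Luca \cite{CL}, an isolated neuron obeys the neuronal recurrence equation
\begin{equation}\label{eq:neuron}
x(n)={\bf 1}\left[\sum_{j=1}^{k}a_jx(n-j)-\theta\right]
\end{equation}
where:
\begin{itemize}
\item $k$ is the memory length, and the initial state consists of $k$ bits;
\item the coefficients $a_j$ and the threshold $\theta$ are real;
\item ${\bf 1}[u]$ equals $1$ for $u\ge0$ and $0$ otherwise.
\end{itemize}
We write $\tau$ for the number of nonzero coefficients.

After a transient, every solution enters a cycle, and much work has gone into making both long \cite{CTT,TT,NT03,NT04}. Ndoundam \cite{N} perturbed an equation with a cycle of superpolynomial length so that the cycle becomes a long transient followed by a fixed point. He concluded by proposing such equations for pseudo-random generation. A generator needs good statistics as well as length, which raises a question: how close to random can such a long sequence be?

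Let $x$ have period $P$, and put $s(n)=2x(n)-1$. We use the periodic form of the correlation measure of Mauduit and S\'ark\"ozy \cite{MS}:
\begin{equation}\label{eq:cor}
\Cor_\ell(x)=\max_{0\le n_1<\dots<n_\ell<P}\left|\frac1P\sum_{n=0}^{P-1}s(n+n_1)\cdots s(n+n_\ell)\right| .
\end{equation}
Thus $\Cor_1$ is the bias and $\Cor_2$ is the largest out-of-phase autocorrelation. If $\Cor_1,\dots,\Cor_\ell$ are at most $\varepsilon$, then every pattern on any $\ell$ positions of the cycle has frequency within $\varepsilon$ of $2^{-\ell}$. Any cycle of length $P\le k$ is generated by $x(n)=x(n-P)$, so only $P>k$ is of interest. We measure the distance from a cycle to a bifurcation by its margin
\[
\Mar(x)=\min_n\Bigl|\sum_j a_jx(n-j)-\theta\Bigr|\Big/\sum_j|a_j| .
\]

We prove the following results.
\begin{itemize}
\item If $P>k$, then $\max(\Cor_1,\Cor_2)$ is at least $1/(2\tau+1)$ and at least $\Mar(x)$.
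\item Both bounds are attained up to a constant factor by cycles of exponential length. For large $\tau$ and $k\ge k_0(\tau)$, there is a cycle with $P\ge2^{c(\tau)k}$, margin $\Omega(1/\tau)$, and $\Cor_\ell=O(\ell/\tau)$ for all $\ell$.
\item If $\tau$ is unrestricted, the correlations can decay like a power of $k$. For fixed $0<\varepsilon\le1$ and large $k$, there is a cycle with $P\ge2^{k^{1-\varepsilon}}$ and $\Cor_\ell\le8\ell k^{-\varepsilon/8}$. We do not claim that this exponent is optimal.
\item In both constructions, a perturbed equation follows the cycle for a whole period and then falls to the null fixed point.
\end{itemize}

The lower bounds are short, and most of the work lies in the construction. We take one linear relation that is satisfied, exactly or nearly, by $r$ families of sequences whose correlations occur at different lags. The cycle spends a fraction $1/r$ of its time in each family. The relation fails at the border of each stretch, and we repair it there by sparse packets of ones. The same packets run an automaton that supplies fresh bits. The data of the automaton are stored in the initial state, so the repair multiplies the number of coefficients only by a constant.

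Section 2 reviews earlier work. Section 3 contains the lower bounds and three tools. The equation is built in Section 4. Its dynamics and the main theorems are in Section 5, and Section 6 concludes. The proofs are in the Appendix.

\section{Previous Results}

The classical long cycles come from the composition lemma of Cosnard, Tchuente and Tindo \cite{CTT}: the shuffle of $g$ solutions of one equation of memory $k$ solves an equation of memory $gk$. Shuffling cycles of prime lengths leads to periods and transients of length $\exp(\Theta(\sqrt{k\log k}))$ \cite{TT,NT03}. The transient to a fixed point in \cite{N} is obtained from such a shuffle and has length $\exp(\Theta((k\log^2k)^{1/3}))$. These shuffles are strongly correlated.

\medskip\noindent{\bf Example 1:} Let $x$ be a shuffle of $g$ cycles of lengths $p_1,\dots,p_g\ge2$, with least period $gp_1\cdots p_g$. The shift by $gp_2\cdots p_g$ preserves all the subsequences but one. Hence $\Cor_2(x)\ge1-2/g$. This applies to the cycle that is perturbed in \cite{N}.

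\medskip
In physics, Equation (\ref{eq:neuron}) is known as the bit generator. Its typical cycles were found to be short and dominated by one frequency \cite{EKKK,SK}. Metzler, Kinzel, Ein-Dor and Kanter \cite{MKEK} suppress the first $k$ autocorrelations by changing the coefficients at every step, and they observe that correlations remain at larger lags. Chv\'atal, Goldsmith and Yang \cite{CGY} show that McCulloch--Pitts systems cannot produce weak pseudorandom functions. Their result concerns efficient distinguishers, whereas we ask for the size of the correlations.

Magen, Joshi and Vardi \cite{MJV} simulate any threshold circuit by one equation, using Sidon sets to keep the coefficients apart. We use the same idea in Lemma \ref{lem:packet}. Doron-Arad, Mehalel and Mossel \cite{DMM} implement a recursion on $O(m)$ bits with memory $O(m)$. The sequences in both simulations consist mostly of zeros. We know of no earlier family of equations with fixed coefficients that was shown to have cycles of superpolynomial length with arbitrarily small $\Cor_2$.

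\section{Preliminaries}

\subsection{Lower bounds on the correlation}

The next lemma applies to transients as well as cycles. The bound by the margin is a form of the discriminator lemma of Hajnal et al.\ \cite{HMPST}. The bound in $\tau$ adds a standard second moment estimate.

\begin{lemma}\label{lem:lower}
(a) Let $x$ satisfy Equation (\ref{eq:neuron}) at all times $n$ of a nonempty finite set $I$. Then one of the functions $s(n-i)$, $0\le i\le k$, or $s(n-i)s(n-j)$, $0\le i<j\le k$, has an average over $I$ of absolute value at least $1/(2\tau+1)$.

(b) Every cycle of length $P>k$ satisfies
\[
\max(\Cor_1(x),\Cor_2(x))\ \ge\ \max\Bigl(\frac1{2\tau+1},\ \Mar(x)\Bigr).
\]
\end{lemma}

\begin{notation}
We identify a function $f$ on $\Z$ with the series $\sum_nf(n)z^n$, and a set with its indicator function. Multiplication by a Laurent polynomial is then convolution. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to the coefficients. For a statement $S$, $[S]$ is $1$ if $S$ holds and $0$ otherwise.
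\end{notation}

\begin{remark}\label{rem:round}
Let $\Phi=1-\sum_{j=1}^ka_jz^j$ and $x\in\{0,1\}^{\Z}$. Then $\sum_ja_jx(n-j)=x(n)-(\Phi x)(n)$. So if $|(\Phi x)(n)|\le0.45$, Equation (\ref{eq:neuron}) holds at time $n$ with $\theta=1/2$, and the weighted sum is at distance at least $0.05$ from $\theta$.
\end{remark}

\subsection{An auxiliary automaton}

Let $m\ge2$. We use the following facts on maximal length sequences \cite{Go}. There is a binary sequence $\mu$ of period $2^m-1$ that satisfies a recurrence
\[
\mu(q+1)=\sum_{i=0}^{m-1}f_i\,\mu(q-i)\pmod 2
\]
and contains each nonzero word of length $m$ once per period. Every nonzero solution of the recurrence is a shift of $\mu$. We fix the phase by $\mu(-1)=\dots=\mu(-m)=1$.

Let $1\le b\le m$, $Q=2^b$ and $M=m(2^m-1)$. A {\it table} is a map $h:\{0,\dots,m-1\}\times\{0,\dots,Q-1\}\to\{0,1\}$. For $t=mq+i$ with $0\le i<m$, put
\begin{equation}\label{eq:sigma}
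\xi(t)=\sum_{e=0}^{b-1}2^e\mu(q-1-e),\qquad \sigma(t)=h(i,\xi(t)).
\end{equation}
One finite automaton computes all these sequences.

\begin{lemma}\label{lem:auto}
There are a finite set $\Sigma$ and maps $F:\Sigma^3\to\Sigma$ and ${\rm out},{\rm fin}:\Sigma\to\{0,1\}$ with the following property. For all $m,b,\mu,h$ there is an array $U(t,c)\in\Sigma$, indexed by $t\in\Z$ and $0\le c<Q$ and $M$-periodic in $t$, such that
\begin{gather*}
U(t,c)=F\bigl(U(t,c-1),\,U(t-1,c),\,U(t-m,c)\bigr),\\
{\rm out}(U(t,c))=\sigma(t)\,[c=Q-1],\qquad {\rm fin}(U(t,c))=[t\equiv-1 \bmod M].
\end{gather*}
Here $U(t,-1)$ stands for $U(t-1,Q-1)$.
\end{lemma}

\subsection{Packets}

Set $J=100$ and $K=10^4$. A {\it role} is a pair $\pi=(j,\kappa)$ with $1\le j\le J$ and $\kappa=\pm1$. A {\it symbol} is a tuple $\gamma=(\pi,s_1,s_2,s_3)$ with $s_1,s_2,s_3\in\Sigma$, and we write $F(\gamma)=F(s_1,s_2,s_3)$.

To each symbol we assign a {\it packet} $B_\gamma$, made of $K$ powers of $4$ greater than $1$. Different packets are disjoint. We also put $B_*=\{1\}$. Let $W_0$ be six times the largest element of any packet.

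Let $G$ be a matrix with entries in $[0,1]$, whose rows are indexed by the symbols and whose columns are indexed by the symbols and $*$. Define
\[
\beta_G=\frac1K\sum_{\gamma,\gamma'}G_{\gamma\gamma'}\sum_{u\in B_\gamma,\ v\in B_{\gamma'},\ u\ne v}z^{v-u}.
\]

\begin{lemma}\label{lem:packet}
For every symbol $\gamma$, the supports of $\beta_G$ and $\beta_GB_\gamma$ lie in $(-W_0/2,W_0/2)$, and
\[
\|\beta_G\|_\infty\le\frac1K,\qquad \Bigl\|\beta_GB_\gamma-\sum_{\gamma'}G_{\gamma\gamma'}B_{\gamma'}\Bigr\|_\infty\le\frac2K .
\]
\end{lemma}

We need five polynomials of this form. The entries not mentioned are zero.
\begin{itemize}
\item For $e=1,2,3$, the matrix of $\beta_e$ has $G_{\gamma\gamma'}=1/5$ whenever $\gamma'=(\pi,s_1,s_2,s_3)$ has the same role as $\gamma$ and $s_e=F(\gamma)$.
\item For $\kappa=\pm1$, the matrix of $\beta^{(\kappa)}$ has $G_{\gamma*}=(j/J)\,{\rm out}(F(\gamma))$ whenever $\gamma$ has a role $(j,\kappa)$.
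\end{itemize}
We set
\[
C_0=1+2\|\beta_1\|_1+\|\beta_2\|_1+\|\beta_3\|_1+\|\beta^{(1)}\|_1+\|\beta^{(-1)}\|_1,\qquad \eta=\frac1{100\,C_0}.
\]
The numbers $W_0$, $C_0$ and $\eta$ are absolute constants.

\subsection{Kernels}

For a function $A$ on $\Z^d$ we write $A(X)=\sum_{\alpha\in X}A(\alpha)$. The norm $\|y\|$ on $\Z^d$ is the maximum norm.

\begin{definition}
Let $r\ge2$. An $r$-kernel is a finitely supported real function $A$ on some $\Z^d$, together with subgroups $\Lambda_0,\dots,\Lambda_{r-1}$, such that:
\begin{itemize}
\item[(K0)] $A(0)=1$, and every other point of the support has a positive last nonzero coordinate;
\item[(K1)] $|A(X)|\le1+\eta$ whenever $X$ is contained in a coset of some $\Lambda_i$;
\item[(K2)] for each $i$, the sum of $|A(Y)|$ over the cosets $Y$ of $\Lambda_i$ is at most $\eta$.
\end{itemize}
\end{definition}

By (K2), convolution with $A$ nearly annihilates every binary function that is constant on the cosets of one $\Lambda_i$. Our first kernel has few terms. It adapts the regular polygon with alternating signs, a classical example in discrete tomography (see \cite{GG}).

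\begin{lemma}\label{lem:sparse}
For every $r\ge2$ there is an $r$-kernel with exactly $2r$ nonzero values, all equal to $\pm1$, such that $\Lambda_i\cap\Lambda_{i'}=\{0\}$ for $i\ne i'$.
\end{lemma}

Our second kernel is short. As in \cite{NT04,N}, it places weights on the multiples of several primes.

\begin{lemma}\label{lem:short}
For every $r\ge2$ there is an $r$-kernel with $d=1$, $\|A\|_1\le2r$ and support in $[0,O(r^2\log^3r)]$, such that $\Lambda_i=p_i\Z$ for distinct primes $p_i$ with $r<p_i=O(r\log r)$.
\end{lemma}

\section{Construction of the neuronal recurrence equation}

We first describe the sequence that we want, and then the coefficients that generate it.

Fix an $r$-kernel. Let $D$ be the largest norm of a point of $\supp A$, and let $E=2D+2$. Let $H$ be the largest number of cosets of one $\Lambda_i$ that meet the ball $\|y\|\le E$. Each coset is within distance $E$ of at most $H-1$ others. So, for each $i$, a greedy choice gives colors $\chi(Y)\in\{0,\dots,H-1\}$ to the cosets of $\Lambda_i$ such that distinct cosets of one color are at distance greater than $E$.

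Choose $Q=2^b$ with $r\le Q<2r$, and set
\begin{gather*}
W=4QW_0,\qquad \Delta=(J+1)EHW,\qquad R=4dr\Delta,\\
R_0=R-3\Delta,\qquad N=2R+1,\qquad T=rWN^d .
\end{gather*}
Let $\nu\ge1$ be such that each nonzero vector of norm at most $2R$ lies in at most $\nu$ of the $\Lambda_i$. We assume
\begin{equation}\label{eq:hyp}
r>2(\nu+2),\qquad k\ge T(2+\log_2T),
\end{equation}
and we put $m=\lfloor k/T\rfloor-1$ and $P=MT$. Then $2^m\ge T\ge Q$, so $b\le m$, and
\begin{equation}\label{eq:P}
\max(k,2^{k/T})<P\le2^{3m}.
\end{equation}

\medskip\noindent{\bf Coordinates.}
Let $\iota(y)=\sum_{e=1}^dy_eN^{e-1}$. Every integer has a unique expression
\[
\langle t,i,y,\rho\rangle=Tt+WN^di+W\Bigl(\iota(y)+\frac{N^d-1}2\Bigr)+\rho
\]
with $t\in\Z$, $0\le i<r$, $\|y\|\le R$ and $0\le\rho<W$. We call $t$ its {\it frame}. We shall often use this rule:
\begin{itemize}
\item[$(*)$] If $\|y+v\|<R$ and $|\omega|<W$, adding $W\iota(v)+\omega$ preserves $t$ and $i$, and replaces $y$ by a point within distance $1$ of $y+v$. If $\omega=0$, the result is $\langle t,i,y+v,\rho\rangle$.
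\end{itemize}

\noindent{\bf Leaves.}
A {\it leaf} is a triple $\lambda=(i,Y,\rho)$, where $Y$ is a coset of $\Lambda_i$ and $0\le\rho<W$. Define
\begin{align*}
R_\lambda&=R_0+(J+1)E\,(\rho H+\chi(Y)),\\
X_\lambda&=\{\langle0,i,y,\rho\rangle:\ y\in Y,\ \|y\|<R_\lambda+JE\}.
\end{align*}
We keep only the finitely many leaves with $X_\lambda\ne\emptyset$. The points of $\lambda$ in frame $t$ are those of $Tt+X_\lambda$. These sets are disjoint. They cover all the integers with $\|y\|<R_0$, and all their points satisfy $\|y\|<R_0+\Delta-E$.

A point of $\lambda$ with $\|y\|\ge R_\lambda$ is a {\it border point}. Its role $(j,\kappa)$ is defined as follows:
\begin{itemize}
\item $R_\lambda+(j-1)E\le\|y\|<R_\lambda+jE$;
\item $\kappa=1$ if some coordinate of $y$ equals $\|y\|$, and $\kappa=-1$ otherwise.
\end{itemize}
With ${\bf e}=(1,\dots,1)$, we then have
\begin{equation}\label{eq:push}
\|y+\kappa a\,{\bf e}\|=\|y\|+a\qquad(a\ge0).
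\end{equation}
Put $\delta=W\iota(\Delta{\bf e})$, so that $0<\delta<T/16$. The next lemma says that the kernel meets the border of only one leaf at a time, and that the shift by $\kappa\delta$ moves border points into free space.

\begin{lemma}\label{lem:sep}
Let $u,u'$ be border points with signs $\kappa,\kappa'$. Let $\alpha,\alpha'\in\supp A$ and $|\omega|<W$.
\begin{itemize}
\item[(a)] If $u-u'=W\iota(\alpha-\alpha')+\omega$, then $u$ and $u'$ have the same frame and the same leaf $(i,Y,\rho)$. Moreover $\omega=0$ and $\alpha-\alpha'\in\Lambda_i$.
\item[(b)] If $(u+\kappa\delta)-(u'+\kappa'\delta)=W\iota(\alpha-\alpha')+\omega$, then $\kappa=\kappa'$, and so (a) applies.
\item[(c)] The intervals $u+\kappa\delta+[0,W)$ are pairwise disjoint. Each lies in the frame of $u$ and contains no point of a leaf.
\end{itemize}
\end{lemma}

\noindent{\bf The sequence.}
Choose a table $h_\lambda$ for every leaf. Let $\sigma_\lambda$ and $U_\lambda$ be given by Equation (\ref{eq:sigma}) and Lemma \ref{lem:auto}. For a role $\pi$, put
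\[
V_{\lambda,\pi}(t,c)=\bigl(\pi,\,U_\lambda(t,c-1),\,U_\lambda(t-1,c),\,U_\lambda(t-m,c)\bigr),
\]
so that $F(V_{\lambda,\pi}(t,c))=U_\lambda(t,c)$. We define $x$ by three rules:
\begin{itemize}
\item $x=\sigma_\lambda(t-1)$ on $Tt+X_\lambda$;
\item for each border point $u$, of frame $t$, leaf $\lambda$ and role $\pi=(j,\kappa)$, and for each $0\le c<Q$, $x=1$ on $u+\kappa\delta+cW_0+B_{V_{\lambda,\pi}(t,c)}$;
\item $x=0$ elsewhere.
\end{itemize}
By Lemma \ref{lem:sep}(c), no position is assigned twice. The sequence $x$ is $P$-periodic.

\medskip\noindent{\bf The coefficients.}
We set $\widehat A=\sum_\alpha A(\alpha)z^{W\iota(\alpha)}$ and
\begin{multline}\label{eq:psi}
\Psi=1-z^{W_0}\beta_1-z^{T-(Q-1)W_0}\beta_1-z^T\beta_2-z^{mT}\beta_3\\
-\sum_{\kappa=\pm1}z^{T-\kappa\delta-(Q-1)W_0-1}\beta^{(\kappa)} .
\end{multline}
By (K0), $\widehat A$ is a polynomial with constant term $1$, and its degree is at most $T/4$. The six terms subtracted in (\ref{eq:psi}) have all their exponents in $[1,mT+W_0]$. Since $(m+1)T\le k$, we may define the equation by
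\begin{equation}\label{eq:coef}
\Phi=\widehat A\,\Psi=1-\sum_{j=1}^ka_jz^j,\qquad\theta=\frac12 .
\end{equation}
The coefficients do not depend on the tables, and
\begin{equation}\label{eq:size}
\tau\le(1+6W_0)\,|\supp A|,\qquad\sum_j|a_j|\le C_0\|A\|_1 .
\end{equation}

\section{Dynamical behavior of the neuronal recurrence equation}

\subsection{Cyclic Phase}

We split $x$ into a part that fades out gradually and a remainder. Let $\widetilde x(n)=(1-j/J)\,x(n)$ at a border point of role $(j,\kappa)$. Let $\widetilde x(n)=x(n)$ at the other points of the leaves, and $\widetilde x(n)=0$ elsewhere. The factor $\widehat A$ makes the first part small, and the factor $\Psi$ makes the remainder small.

\begin{lemma}\label{lem:smooth}
For all tables, $\|\Phi\widetilde x\|_\infty\le0.021$.
\end{lemma}

\begin{lemma}\label{lem:border}
For all tables, $\|\Phi(x-\widetilde x)\|_\infty\le0.423$.
\end{lemma}

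By Remark \ref{rem:round}, $x$ is therefore a cycle of the equation (\ref{eq:coef}). It remains to choose the tables.

\begin{lemma}\label{lem:corr}
There are tables for which $x$ has least period $P$ and $\Cor_\ell(x)\le(\nu+2)\ell/r$ for all $1\le\ell\le P$.
\end{lemma}

\subsection{Transient Phase}

Following the plan of \cite{N}, we perturb the coefficients so that the neuron reacts to an event that occurs once per period. In the matrices of $\beta_2$ and $\beta^{(\pm1)}$, replace by zero every row $\gamma$ with ${\rm fin}(F(\gamma))=1$. This changes $\Psi$ into $\Psi'$, and we put $\Phi'=\widehat A\,\Psi'$. The bounds (\ref{eq:size}) still hold.

\begin{definition}
Let $x$ be a cycle of length $P$ of an equation with threshold $1/2$. A second equation with the same memory and threshold collapses $x$ if:
\begin{itemize}
\item each coefficient differs from the original one by less than $10^{-3}$;
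\item from some state of the cycle, it generates a sequence that agrees with $x$ on at least $P$ terms and reaches the null fixed point after a transient of length at least $P/2$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:trans}
With the tables of Lemma \ref{lem:corr}, the equation given by $\Phi'$ collapses $x$.
\end{lemma}

Remark \ref{rem:round}, Equations (\ref{eq:P}) and (\ref{eq:size}), and Lemmas \ref{lem:smooth}--\ref{lem:trans} give the following statement.

\begin{proposition}\label{prop:main}
For every $r$-kernel and every $k$ satisfying (\ref{eq:hyp}), there is an equation of memory $k$ with a cycle $x$ of length greater than $\max(k,2^{k/T})$ such that
\[
\Cor_\ell(x)\le\frac{(\nu+2)\ell}r\ \text{ for all }\ell,\qquad\Mar(x)\ge\frac1{20\,C_0\|A\|_1}.
\]
A second equation collapses $x$. Both have at most $(1+6W_0)|\supp A|$ nonzero coefficients.
\end{proposition}

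Our main result uses the first kernel.

\begin{theorem}\label{th:one}
(a) If an equation of memory $k$ has at most $\tau$ nonzero coefficients, then each of its cycles of length greater than $k$ satisfies
\[
\max(\Cor_1(x),\Cor_2(x))\ \ge\ \max\Bigl(\frac1{2\tau+1},\ \Mar(x)\Bigr).
\]
(b) There is an absolute constant $C$ such that, for every $\tau\ge C$, there are $c(\tau)>0$ and $k_0(\tau)$ with the following property. For all $k\ge k_0(\tau)$, some equation of memory $k$ with at most $\tau$ nonzero coefficients has a cycle $x$ of length at least $2^{c(\tau)k}$ such that
\[
\Cor_\ell(x)\le\frac{C\ell}{\tau}\ \text{ for all }\ell,\qquad\Mar(x)\ge\frac1{C\tau}.
\]
Another equation with at most $\tau$ nonzero coefficients collapses $x$.
\end{theorem}

Fix $\ell\ge2$ and consider all cycles longer than the memory, over all equations with at most $\tau$ nonzero coefficients. By Theorem \ref{th:one}, the infimum of $\max(\Cor_1,\dots,\Cor_\ell)$ is $\Theta(1/\tau)$.

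The second kernel gives polynomial dependence on the memory.

\begin{theorem}\label{th:two}
Let $0<\varepsilon\le1$. For all $k$ large in terms of $\varepsilon$, some equation of memory $k$ has a cycle $x$ of length greater than $\max(k,2^{k^{1-\varepsilon}})$ such that
\[
\Cor_\ell(x)\le8\,\ell\,k^{-\varepsilon/8}\ \text{ for all }\ell .
\]
Another equation collapses $x$.
\end{theorem}

\begin{remark}
The differences from \cite{N} are as follows.
\begin{itemize}
\item The cycle perturbed in \cite{N} has $\Cor_2$ tending to $1$. In Theorem \ref{th:two}, all correlations of order $o(k^{\varepsilon/8})$ tend to $0$, uniformly over the lags.
\item No length is given up in exchange. In Theorem \ref{th:one}(b), and in Theorem \ref{th:two} with $\varepsilon<1/2$, the cycles and transients are asymptotically longer than those of \cite{TT,NT03,N}.
\item The cycle in \cite{N} has margin zero, which is the instability that the perturbation uses. Theorem \ref{th:one} shows that a long cycle of low correlation must be close to instability, and it gives the exact order of the best margin.
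\end{itemize}
\end{remark}

\section{Conclusion}

A neuron needs order $1/\varepsilon$ nonzero coefficients to bring the bias and autocorrelations of a cycle longer than its memory below $\varepsilon$. When the memory is large enough, this number suffices for any fixed order of correlation, at all lags, and with exponential length. The same sequence can be made a transient to a fixed point.

Our constants are very large and the initial state is found by a probabilistic argument, so the construction is not a practical generator. Two questions remain open. In terms of the memory alone, the least value of $\max(\Cor_1,\Cor_2)$ over cycles longer than $k$ lies between $1/(2k+1)$ and $O(k^{-1/8})$, and we do not know the exponent. We also do not know whether $c(\tau)$ can be chosen independently of $\tau$.

\appendix
\section*{Appendix}

\pf{Lemma \ref{lem:lower}}
(a) Write ${\rm av}$ for the average over $n\in I$, and let $\varepsilon$ be the largest absolute value of the listed averages. Put $a_0=\sum_{j\ge1}a_j-2\theta$, $L=\sum_{j\ge0}|a_j|$ and
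\[
Z(n)=a_0+\sum_{j=1}^ka_js(n-j)=2\Bigl(\sum_{j=1}^ka_jx(n-j)-\theta\Bigr).
\]
If $L=0$, then $s=1$ on $I$ and $\varepsilon=1$. Suppose $L>0$. Since $|Z(n)|=s(n)Z(n)$, we have
\begin{equation}\label{eq:first}
{\rm av}\,|Z|\le\varepsilon L,
\end{equation}
and hence ${\rm av}\,Z^2\le\varepsilon L^2$. On the other hand, expanding the square and using the Cauchy--Schwarz inequality gives
\[
{\rm av}\,Z^2\ \ge\ \sum_{j\ge0}a_j^2-\varepsilon\Bigl(L^2-\sum_{j\ge0}a_j^2\Bigr)\ \ge\ \frac{(1+\varepsilon)L^2}{\tau+1}-\varepsilon L^2 .
\]
The two bounds yield $\varepsilon(2\tau+1)\ge1$.

(b) Take for $I$ one period. Since $P>k$, we have $\varepsilon\le\max(\Cor_1,\Cor_2)$. The cycle is not constant, so $Z$ takes both negative and nonnegative values. Hence $|a_0|\le\sum_{j\ge1}|a_j|$, and (\ref{eq:first}) gives $\min|Z|/2\le\varepsilon\sum_{j\ge1}|a_j|$. That is, $\Mar(x)\le\varepsilon$. $\blacksquare$

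\pf{Lemma \ref{lem:auto}}
Write $t=mq+i$ with $0\le i<m$, and let $c_0,c_1,\dots$ be the binary digits of $c$. The state $U(t,c)$ consists of the following fifteen bits. For each item we say how it is computed from the three arguments of $F$ and the earlier items.
\begin{enumerate}
\item $[i=0]$, $[i=m-1]$, $[i<b]$, $[c=0]$, $[c=Q-1]$, $f_i$, $c_i$ and $h(i,c)$. They are copied from $U(t-m,c)$.
\item $\mu(q-1-i)$. This is item 3 of $U(t-m,c)$.
\item $\mu(q-i)$. This is item 2 of $U(t-1,c)$ if $i>0$, and item 4 of $U(t-1,c)$ if $i=0$.
\item $\sum_{e=0}^if_e\mu(q-e)\bmod2$.
\item $[\mu(q-e)=1\text{ for }0\le e\le i]$.
\item $[\mu(q-e)=c_e\text{ for }0\le e\le\min(i,b-1)]$. Each of items 4--6 is restarted when $i=0$, and is otherwise updated from the same item of $U(t-1,c)$, using items 1 and 3.
\item $[\xi(t)=c]$. This is item 6 of $U(t-1,c)$ if $i=0$, and item 7 of $U(t-1,c)$ otherwise.
\item $\sigma(t)[\xi(t)\le c]$. This is the disjunction of $h(i,c)[\xi(t)=c]$ and, if $c>0$, item 8 of $U(t,c-1)$.
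\end{enumerate}
These rules define a map $F$ on $\Sigma=\{0,1\}^{15}$ that does not depend on $m,b,\mu,h$. Let ${\rm out}$ be the product of item 8 and $[c=Q-1]$. Let ${\rm fin}$ be the product of item 5 and $[i=m-1]$. The latter equals $1$ exactly when $i=m-1$ and $q\equiv-1\pmod{2^m-1}$, that is, when $t\equiv-1\pmod M$. $\blacksquare$

\pf{Lemma \ref{lem:packet}}
The claim on supports follows from the choice of $W_0$. A sum of at most three powers of $4$ determines its terms, because no carry occurs in base $4$. So a difference $v-u$ with $u\ne v$ determines $(u,v)$, which gives the first bound.

The product $\beta_GB_\gamma$ is a sum of monomials $z^{v-u+u'}$ with coefficients in $[0,1/K]$, indexed by triples $(u,v,u')$ with $u\ne v$ and $u'\in B_\gamma$. The triples with $u=u'$ give to each $v\in B_{\gamma'}$ the coefficient $G_{\gamma\gamma'}|B_\gamma\setminus\{v\}|/K$. This is within $1/K$ of $G_{\gamma\gamma'}$.

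In the other triples $u\notin\{v,u'\}$, so the exponent $v-u+u'$ is not a power of $4$. If $(\bar u,\bar v,\bar u')$ is such a triple with the same exponent, then $v+u'+\bar u=\bar v+\bar u'+u$. This forces $\bar u=u$ and $\{\bar v,\bar u'\}=\{v,u'\}$. Hence at most two of these triples share an exponent. $\blacksquare$

\pf{Lemma \ref{lem:sparse}}
Let $\zeta\in\mathbb C$ be a primitive $r$th root of unity, and identify the additive group $\Z[\zeta]^2$ with some $\Z^d$. Give the value $1$ to the $r$ points $(\zeta^a,0)$ and the value $-1$ to the $r$ points $(0,\zeta^a)$. Let
\[
\Lambda_i=\{(v,w):\ \zeta^iv+w=0\}.
\]
The map $(v,w)\mapsto\zeta^iv+w$ sends each of the two sets of points bijectively onto the $r$th roots of unity. So a coset of $\Lambda_i$ contains either no point of the support or exactly one point of each sign. This gives (K1) and (K2).

If $(v,w)\in\Lambda_i\cap\Lambda_{i'}$ with $i\ne i'$, then $(\zeta^i-\zeta^{i'})v=0$, and so $v=w=0$.

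Finally, order $\Z^d$ by the sign of the last nonzero coordinate of a difference. Translate the least point of the support to $0$, and change all signs if necessary. This gives (K0) and preserves the other properties. $\blacksquare$

\pf{Lemma \ref{lem:short}}
Let $p_0,\dots,p_{r-1}$ be the first $r$ primes greater than $4r/\eta$, and let $p$ be the largest. Chebyshev's estimate gives $p=O(r\log r)$. Put
\begin{gather*}
w_0(z)=\frac{z+z^2+\dots+z^{2p}}{2p},\qquad g=\lceil\log_2(4r/\eta)\rceil,\qquad w=w_0^{\,g},\\
A(z)=1+(r-1)\,w(z)-\sum_{i'=0}^{r-1}w(z^{p_{i'}}).
\end{gather*}
Then (K0) holds, $\|A\|_1\le2r$, and $\deg A\le2gp^2=O(r^2\log^3r)$.

Fix $i$ and reduce the exponents modulo $p_i$. Let $\upsilon$ be the uniform distribution on the residues. Each residue has $w_0$-mass within $1/(2p)$ of $1/p_i$, so $\|w_0-\upsilon\|_1\le1/2$. Since $w-\upsilon=(w_0-\upsilon)^g$, we obtain $\|w-\upsilon\|_1\le\eta/(4r)$. The same bound holds for $w(z^{p_{i'}})$ when $i'\ne i$, because multiplication by $p_{i'}$ permutes the residues. The term $w(z^{p_i})$ reduces to $1$.

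Thus the reduction of $A$ has $1$-norm at most $2(r-1)\eta/(4r)$, which gives (K2). On any residue class, the positive terms of $A$ have total mass at most $1+(r-1)(1/p_i+\eta/(4r))\le1+\eta$, and so do the negative terms. This gives (K1). $\blacksquare$

\pf{Lemma \ref{lem:sep}}
Let $y,y'$ be the lattice coordinates of $u,u'$.

(a) By $(*)$, the two points have the same $t$ and $i$, and $\|y-y'\|\le2D+1<E$. If two leaves have different values of $\rho H+\chi(Y)$, the norms of their border points differ by more than $E$. So $u$ and $u'$ have the same $\rho$ and the same color. By the choice of $\chi$, they have the same coset. Since $\rho$ is the same, $W$ divides $\omega$, and so $\omega=0$. Then $(*)$ gives $\alpha-\alpha'=y-y'\in\Lambda_i$.

(b) Suppose $\kappa'=-\kappa$. Then $u'=u+W\iota(v)-\omega$ with $v=2\kappa\Delta{\bf e}-\alpha+\alpha'$. We have $\|y+v\|<R_0+3\Delta=R$, so $(*)$ applies. With (\ref{eq:push}) it gives $\|y'\|\ge R_0+2\Delta-E$. This is too large for a point of a leaf.

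(c) If two intervals meet, then (b) and (a) with $\alpha=\alpha'=0$ give $u=u'$. By $(*)$ and (\ref{eq:push}), each point of the interval lies in the frame of $u$ and has lattice norm at least $R_0+\Delta-1$. So it belongs to no leaf. $\blacksquare$

\pf{Lemma \ref{lem:smooth}}
For a leaf $\lambda$, define $\varphi_\lambda$ on $\Z^d$ as follows. It equals $1$ for $\|y\|<R_\lambda$, it equals $1-j/J$ for $R_\lambda+(j-1)E\le\|y\|<R_\lambda+jE$ with $1\le j\le J$, and it vanishes beyond. For $n=\langle t,i,y,\rho\rangle$, rule $(*)$ gives
\[
(\widehat A\widetilde x)(n)=\sum_{Y}\sigma_\lambda(t-1)\sum_{\alpha\in y-Y}A(\alpha)\,\varphi_\lambda(y-\alpha),\qquad\lambda=(i,Y,\rho).
\]
The norms of the points $y-\alpha$, $\alpha\in\supp A$, differ by less than $E$. So in each inner sum $\varphi_\lambda$ takes either one value, or two values that differ by $1/J$. In the second case, some $n-W\iota(\alpha)$ is a border point of $\lambda$. By Lemma \ref{lem:sep}(a), this happens for at most one $Y$.

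Replace $\varphi_\lambda$ by its least value in each inner sum, and call the result $f_1(n)$. Then $\widehat A\widetilde x=f_1+f_2$, where $\|f_1\|_\infty\le\eta$ by (K2) and $\|f_2\|_\infty\le(1+\eta)/J$ by (K1).

Each point of $\supp f_2$ has the form $u+W\iota(\alpha)$ with $u$ a border point and $\alpha\in\supp A$. By Lemma \ref{lem:sep}(a), two distinct such points are at distance at least $W$. Each of the six terms subtracted in (\ref{eq:psi}) has coefficients at most $1/K$ and support of diameter less than $W$. Therefore
\[
\|\Phi\widetilde x\|_\infty\le C_0\eta+\Bigl(1+\frac6K\Bigr)\frac{1+\eta}J\le0.021.\qquad\blacksquare
\]

\pf{Lemma \ref{lem:border}}
We apply $\Psi$ and then $\widehat A$.

{\it First part: the action of $\Psi$.} The sequence $x-\widetilde x$ is the sum of $z^{u}g_{\lambda,\pi}$ over the border points $u$ of frame $0$. Here $\lambda$ and $\pi=(j,\kappa)$ are the leaf and role of $u$, and
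\[
g_{\lambda,\pi}=\sum_{t\in\Z}z^{Tt}\Bigl(\frac jJ\,\sigma_\lambda(t-1)+z^{\kappa\delta}\sum_{c=0}^{Q-1}z^{cW_0}B_{V_{\lambda,\pi}(t,c)}\Bigr).
\]
We call the terms $(j/J)\sigma_\lambda(t-1)z^{Tt}$ the {\it single terms}, and the position $Tt+\kappa\delta+cW_0$ the {\it cell} $(t,c)$.

Expand $\Psi g_{\lambda,\pi}$ and replace each product $\beta_GB_\gamma$ by $\sum_{\gamma'}G_{\gamma\gamma'}B_{\gamma'}$. The differences so created, and the products of a $\beta_G$ with a single term, are the {\it errors}. Everything else is the {\it main part}.

Fix one of the six terms subtracted in (\ref{eq:psi}). By Lemma \ref{lem:packet}, its errors from different cells have disjoint supports and size at most $2/K$. Its errors from different single terms have disjoint supports and size at most $1/K$. Thus the absolute values of all the errors add up to at most $18/K$ at each position. Each error is supported in an interval $Tt+q\delta+(-W/2,W/2)$ with $|q|\le2$.

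Consider now the main part. By Lemma \ref{lem:auto}, the term with $\beta^{(\kappa)}$ acts only on the cells with $c=Q-1$. It sends the cell $(t-1,Q-1)$ to $(j/J)\sigma_\lambda(t-1)z^{Tt}$, and so it cancels the single term of frame $t$. The term with $\beta^{(-\kappa)}$ contributes nothing.

Call a contribution $\frac15B_{\gamma'}$ of $\beta_e$ a {\it vote of kind $e$} for $\gamma'$. Only symbols of role $\pi$ receive votes. The two terms with $\beta_1$ reach the cells with $1\le c\le Q$ and with $-Q<c\le0$ respectively. So in each cell a symbol gets at most one vote of each kind. For $0\le c<Q$, the three kinds of vote come from the cells $(t,c-1)$, $(t-1,c)$ and $(t-m,c)$, with the convention of Lemma \ref{lem:auto}. Hence $V_{\lambda,\pi}(t,c)$ gets three votes and every other symbol gets at most two. The remaining cells get only votes of kind $1$. In the main part, each packet therefore has coefficient $1-3/5$, $0$, $-1/5$ or $-2/5$.

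Summing over the border points $u$ of all frames, with signs $\kappa(u)$, we obtain
\begin{equation}\label{eq:decomp}
\Psi(x-\widetilde x)=\sum_uz^{u+\kappa(u)\delta}e_u+\sum_{q=-2}^2\sum_uz^{u+q\delta}e_{u,q},
\end{equation}
with these properties:
\begin{itemize}
\item all $e_u$ and $e_{u,q}$ are supported in $(-W/2,W/2)$;
\item $\|e_u\|_\infty\le2/5$ and $\|e_{u,q}\|_\infty\le18/K$;
\item $e_u$ depends only on the frame, the leaf and the role of $u$;
\item if $u$ and $u'$ have different roles, then $e_u$ and $e_{u'}$ have disjoint supports, because the sets $cW_0+B_\gamma$ are pairwise disjoint.
\end{itemize}

{\it Second part: the action of $\widehat A$.} Fix $n$. After multiplication by $\widehat A$, the first sum in (\ref{eq:decomp}) contributes at $n$ the terms $A(\alpha)e_u(\omega)$ with
\[
n=u+\kappa(u)\delta+W\iota(\alpha)+\omega,\qquad|\omega|<W/2 .
\]
By Lemma \ref{lem:sep}(b), all the nonzero terms have the same sign $\kappa$, frame, leaf and $\omega$, and their points $\alpha$ lie in one coset. In particular $\alpha$ determines $u$. Since $\omega$ is common, so is the role, and hence so is the value $e_u(\omega)$. By (K1), the contribution has absolute value at most $\frac25(1+\eta)$.

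For each $q$, Lemma \ref{lem:sep}(a) shows in the same way that the nonzero terms $A(\alpha)e_{u,q}(\omega)$ have distinct points $\alpha$, all in one coset. By (K1), the sum of $|A(\alpha)|$ over a coset is at most $2(1+\eta)$. Altogether,
\[
\|\Phi(x-\widetilde x)\|_\infty\le(1+\eta)\Bigl(\frac25+5\cdot2\cdot\frac{18}K\Bigr)\le0.423.\qquad\blacksquare
\]

\pf{Lemma \ref{lem:corr}}
All proportions refer to $n$ modulo $P$. The proportion of integers outside the leaves is at most
\[
1-\Bigl(\frac{2R_0-1}N\Bigr)^d\le\frac{d(6\Delta+2)}N\le\frac1r .
\]
Let $s^\circ=s$ on the leaves and $s^\circ=0$ elsewhere. Replacing $s$ by $s^\circ$ changes each average in (\ref{eq:cor}) by at most $\ell/r$.

Give to $n\in Tt+X_\lambda$ the {\it label} $(\lambda,\,(t-1)\bmod m,\,\xi(t-1))$. The label names the table entry that equals $x(n)$, and it does not depend on the tables.

{\it First part: equal labels are rare.} Let $a\not\equiv0\pmod P$. We claim that $n$ and $n+a$ have the same label for a proportion at most $\nu/r$ of the integers $n$. Write $a=Ta'+a''$ with $-T/2<a''\le T/2$. Two points of $X_\lambda$ differ by less than $T/2$. So equal labels force $n=Tt+u$ and $n+a=T(t+a')+u+a''$, with $u$ and $u+a''$ in the same $X_\lambda$.

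Suppose $a''\ne0$. Then $u=\langle0,i,y,\rho\rangle$ and $u+a''=\langle0,i,y',\rho\rangle$, where $W\iota(y')=W\iota(y)+a''$. So $y$ determines $y'$, and $y'\ne y$. The condition $y'-y\in\Lambda_i$ then leaves at most $\nu$ of the $r$ values of $i$.

Suppose $a''=0$. Equal labels require $a'=mq_0$, where $q_0\not\equiv0\pmod{2^m-1}$. They also require that the sequence $\mu(q)+\mu(q+q_0)\bmod2$ vanish at the $b$ consecutive places that define $\xi(t-1)$. This sequence is a nonzero solution of the recurrence, and hence a shift of $\mu$. So the proportion is at most $(2^{m-b}-1)/(2^m-1)<1/Q\le1/r$. The claim follows.

{\it Second part: random tables.} Choose all the table entries independently and uniformly. Fix $\ell\le r$ and $0\le n_1<\dots<n_\ell<P$. Let $Z$ be the average over $n$ of $s^\circ(n+n_1)\cdots s^\circ(n+n_\ell)$. Such a product has expectation zero unless $n+n_1$ shares its label with another of the $\ell$ points. Hence $|\mathbb EZ|\le(\ell-1)\nu/r$.

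A set $X_\lambda$ has at most $T/(rW)$ points, each value of $\xi$ has frequency at most $2/Q$, and $W\ge16r$. So each label has frequency at most
\[
\frac1{rW}\cdot\frac1m\cdot\frac2Q\le\frac1{8r^3m}.
\]
McDiarmid's inequality \cite{McD} states that if $Z$ is a function of independent variables, and changing the $e$th variable changes $Z$ by at most $c_e$, then
\[
\Pr(|Z-\mathbb EZ|\ge v)\le2\exp\Bigl(-2v^2\big/\sum_ec_e^2\Bigr).
\]
Here we may take for $c_e$ the frequency of the label $e$ times $2\ell$. The frequencies add up to at most $1$, so $\sum_ec_e^2\le\ell^2/(2r^3m)$. Thus $|Z-\mathbb EZ|\ge\ell/r$ has probability at most $2\exp(-4rm)$.

By (\ref{eq:P}), there are at most $2P^r\le2\cdot8^{rm}$ choices of $\ell\le r$ and of the lags. Since $4\cdot8^{rm}\exp(-4rm)<1$, some tables avoid all these events. For those tables, every average in (\ref{eq:cor}) is at most
\[
\frac\ell r+\frac{(\ell-1)\nu}r+\frac\ell r\le\frac{(\nu+2)\ell}r
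\]
in absolute value. For $\ell>r$ the bound is trivial. For $\ell=2$ it is less than $1$ by (\ref{eq:hyp}), so $x$ has no period smaller than $P$. $\blacksquare$

\pf{Lemma \ref{lem:trans}}
The difference $\Psi'-\Psi$ is a sum of three shifted polynomials $\beta_G$. The polynomial $\widehat A$ is supported on $W\Z$, and $\|\widehat A\|_\infty\le1+\eta$ by (K1). So Lemma \ref{lem:packet} gives $\|\Phi'-\Phi\|_\infty\le3(1+\eta)/K<10^{-3}$.

Let $x'$ and $\widetilde x'$ agree with $x$ and $\widetilde x$ on the frames $t<M$ and vanish on the frames $t\ge M$. We show that $|(\Phi'x')(n)|\le0.45$ for $n\ge T$. The proof of Lemma \ref{lem:smooth} applies to $\Phi'\widetilde x'$, since it allows arbitrary bits on the leaves. The errors in the proof of Lemma \ref{lem:border} also obey the same bounds as before. For the main part there are three cases.
\begin{itemize}
\item {\it Frames $t\le0$.} By $(*)$, their main parts stay in their own frames after multiplication by $\widehat A$. They do not affect the times $n\ge T$.
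\item {\it Frames $1\le t<M$.} The modified terms act on frame $t-1$, where ${\rm fin}=0$. So the main part is unchanged.
\item {\it Frames $t\ge M$.} These frames contain no packet and no single term. Frame $t-1$ is empty or has ${\rm fin}=1$ in every cell. So the modified terms contribute nothing, and there is no vote of kind $2$. Each packet has coefficient $0$, $-1/5$ or $-2/5$.
\end{itemize}
Thus, in the frames $t\ge1$, the functions $e_u$ have the properties listed after (\ref{eq:decomp}), and the second part of that proof gives the bound.

By Remark \ref{rem:round}, the perturbed equation generates $x'$ from the initial state $x(T-k),\dots,x(T-1)$. This sequence agrees with $x$ on its first $k+P-T\ge P$ terms and is zero afterwards. Its first $P-T+1$ states lie on the cycle of the original equation. None of them is null, because the null state is fixed by that equation. So the transient has length at least $P-T\ge P/2$. $\blacksquare$

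\pf{Theorem \ref{th:one}}
Part (a) is Lemma \ref{lem:lower}(b). For (b), apply Proposition \ref{prop:main} to the kernel of Lemma \ref{lem:sparse} with $r=\lfloor\tau/(2+12W_0)\rfloor$. Here $\nu=1$ and $|\supp A|=\|A\|_1=2r$. If $C$ is large enough, then $\tau\ge C$ gives $r\ge7$, $3/r\le C/\tau$ and $40C_0r\le C\tau$. The number $T$ depends only on $\tau$. Take $c(\tau)=1/T$ and $k_0(\tau)=T(2+\log_2T)$. $\blacksquare$

\pf{Theorem \ref{th:two}}
Apply Proposition \ref{prop:main} to the kernel of Lemma \ref{lem:short} with $r=\lfloor k^{\varepsilon/8}\rfloor$. We have $E=O(r^2\log^3r)$, $H=O(r\log r)$ and $W=O(r)$. Hence
\[
R=O(r^5\log^4r),\qquad T=O(r^7\log^4r).
\]
For large $r$ we have $2R<r^6$. A nonzero integer of absolute value at most $2R$ then has at most five prime factors greater than $r$, so we may take $\nu=5$. Also $T(2+\log_2T)\le r^8\le k^\varepsilon$ for large $r$. Thus (\ref{eq:hyp}) holds, $k/T\ge k^{1-\varepsilon}$, and $\Cor_\ell(x)\le7\ell/r\le8\ell k^{-\varepsilon/8}$. $\blacksquare$

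\end{document}
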